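\documentclass[10pt, reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\Rd}{\mathbb{R}_{+}^{d}}
\newcommand{\Du}{D_{\uparrow}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\floor}[1]{\lfloor#1\rfloor}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newtheorem{cond}[thm]{Condition}
\numberwithin{equation}{section}

\begin{document}

\title[Optimal $M_{1}$--type topologies for partial maxima]
{Optimal $M_{1}$--type topologies for multivariate partial maxima processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Partial maxima processes of weakly dependent heavy-tailed random vectors
converge in the weak $M_{1}$ topology, which fills a jump with a box, but in
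general not in the standard $M_{1}$ topology, which fills it with a straight
segment. We ask which curves should be used instead. For strongly mixing
stationary sequences in $\Rd$, $d \geq 2$, with a Fr\'echet limit we show that
if some filling of the jumps by totally ordered sets gives functional
convergence, then there is a smallest such filling. We then determine all
fillings by curves that can be the smallest when the limit law has full
support. The coordinates split into groups which rise one after another. A
group of two coordinates admits an infinite-dimensional family of fillings,
while in a larger group the filling is given by one exponent and a vector of
weights. Each of these fillings is attained by a $1$--dependent sequence, and
the filling by straight segments is not among them. The examples include
recurrence equations with scalar multipliers, where tropical segments give
convergence, and a class of squared CCC-GARCH processes, where no filling does.
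\end{abstract}

\maketitle

\section{Introduction}

Let $(X_{n})$ be a stationary sequence of random vectors in
$\Rd=[0,\infty)^{d}$. Functional extreme value theory studies the processes
\begin{equation}\label{e:Mn}
 M_{n}(t) = \bigvee_{i=1}^{\floor{nt}} \frac{X_{i}}{a_{n}}, \qquad t \geq 0,
\end{equation}
where maxima are taken coordinatewise and an empty maximum is $0$. For
i.i.d.~regularly varying observations they converge to an extremal process in
the Skorohod $J_{1}$ topology, see Lamperti~\cite{La64} and
Resnick~\cite{Re07}. When extremes cluster, one jump of the limit may be built
in several steps. In dimension one the $M_{1}$ topology takes care of this, see
Krizmani\'c~\cite{Kr14} and Basrak and Tafro~\cite{BaTa16}. In higher
dimensions Krizmani\'c~\cite{Kr17} proved convergence in the weak $M_{1}$
topology, and showed that convergence in the standard $M_{1}$ topology fails
already for $X_{n}=(Z_{n},Z_{n-1})$ with i.i.d.~Fr\'echet variables $Z_{n}$.
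Weak $M_{1}$ convergence was later obtained for linear processes with random
coefficients in~\cite{Kr22}.

The weak topology allows a jump to be crossed anywhere inside a box, so it
forgets how the coordinates move relative to each other. The standard topology
keeps this information, but insists on a straight line. Straight lines suit
sums, because translations preserve them. They are bent by the maps
$z \mapsto m \vee z$, through which the past acts on a running maximum. So the
counterexample in~\cite{Kr17} may only mean that the jumps were filled with the
wrong curves. In this paper we ask which curves can be the right ones.

General ways of filling jumps have been considered before. We use an ordered
version of the betweenness of Freeman and Swart~\cite{FrSw23}, who treat
$J_{1}$ and $M_{1}$ as two members of one family of topologies. The path
functions used by Chevyrev and Friz~\cite{ChFr19} are closely related. Another
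response to the failure of the Skorohod topologies, developed mainly for sums,
is to enlarge the path space and attach a decoration to each jump, see
Whitt~\cite{Wh02}, Basrak et al.~\cite{BPS18}, Freitas et al.~\cite{FFMT} and
Chevyrev et al.~\cite{CKM}. Decorations may carry randomness of their own. Here
the limit remains the extremal process, and the unknown is the topology. To our
knowledge, the problem of finding all $M_{1}$--type topologies that can be
optimal in a limit theorem for maxima has not been considered.

We solve it for strongly mixing sequences whose Fr\'echet limit has full
support. The coordinates split into groups which rise one after another. In a
group with at least three coordinates a jump from $a$ to $b$ is filled with the
curve
$$ z^{k}(\lambda) = a^{k} \vee u_{p}^{-1}\big(u_{p}(b^{k})-w^{k}\lambda\big),
 \qquad \lambda \geq 0,$$
or with its limiting form for $p=-\infty$. Here $w^{k}>0$ are weights,
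$u_{p}(x)=x^{p}/p$, $u_{0}=\log$, and $u_{p}^{-1}=0$ below the range of
$u_{p}$. For groups of two coordinates the possible fillings correspond to a
class of semiflows on $[0,1]$. No smoothness or invariance of the filling is
assumed in advance.

The deterministic part of the problem turns out to be a question about
rationing rules, which divide an insufficient resource among claimants. In that
language the curves above describe equal sacrifice rules. Young~\cite{Yo88}
characterized these under symmetry and strict monotonicity assumptions; for
extensions see Naumova~\cite{Na02}, Chambers and Moreno-Ternero~\cite{ChMT17}
and Stovall~\cite{St20}. The decomposition into priority groups, with an
exceptional role for pairs, appears in Moulin~\cite{Mo00}. He imposes a second
composition axiom, which leaves only $p \in \{-\infty,0,1\}$. In our problem
symmetry, strict monotonicity and the second composition axiom are all
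unavailable, and we prove the classification without them.

In Section~\ref{s:prel} we state the assumptions and introduce fillings and
their topologies. In Section~\ref{s:class} we classify the connected fillings
that are preserved by maxima and scaling. Section~\ref{s:conv} contains the
main result, Theorem~\ref{t:main}. There we also show that if the exponent
measure has full support and the maxima grow in small steps, then no filling
outside our list gives convergence at all. In Section~\ref{s:ex} we treat the
counterexample from~\cite{Kr17}, stochastic recurrence equations with scalar
multipliers, a model of parallel tasks, and squared GARCH processes with
constant conditional correlations.

\section{Preliminaries}\label{s:prel}

Throughout $d \geq 2$. Vectors $z=(z^{1},\ldots,z^{d})$ are ordered
coordinatewise, $[[a,b]]=\{z : a \leq z \leq b\}$ and $\one=(1,\ldots,1)$. We
write $|z|=\sum_{k}|z^{k}|$ and $\|z\|=\max_{k}|z^{k}|$. Distances refer to
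$\|\cdot\|$ unless stated otherwise.

\subsection{Partial maxima and the weak $M_{1}$ topology}

For $T>0$ let $\Du$ be the space of nondecreasing c\`adl\`ag functions
$x \colon [0,T] \to \Rd$, with the convention $x(0-)=x(0)$. With the weak
$M_{1}$ (or $WM_{1}$) topology it is a Polish space. In this topology
$x_{n} \to x$ if and only if $x_{n}(t) \to x(t)$ for all $t$ in a dense set
containing $0$ and $T$, see Whitt~\cite{Wh02}, Sections 12.5 and 12.8.
Convergence of processes will always mean convergence on $[0,T]$ for every $T$.

\begin{cond}\label{c:mix}
The $\Rd$--valued sequence $(X_{n})$ is strictly stationary and strongly mixing.
\end{cond}

\begin{cond}\label{c:lim}
The sequence $(a_{n})$ is regularly varying with index $1/\alpha>0$, and
$M_{n}(1)$ converges in distribution to a vector with distribution function
$\exp\{-\nu([[0,z]]^{c})\}$. Here $\nu$ is a nonzero measure on
$\Rd \setminus \{0\}$, finite on sets bounded away from $0$, and
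$\nu(r\,\cdot\,)=r^{-\alpha}\nu(\,\cdot\,)$ for $r>0$.
\end{cond}

By Theorem 3.1 in~\cite{Kr17}, Condition~\ref{c:lim} holds in particular if
$(X_{n})$ is strongly mixing and jointly regularly varying,
$n\PP(\|X_{0}\|>a_{n}) \to 1$, and for all $\epsilon>0$ and $r_{n}=o(n)$
\begin{equation}\label{e:ac}
 \lim_{L \to \infty}\limsup_{n \to \infty}
 \PP\Big(\max_{L \leq |i| \leq r_{n}}\|X_{i}\|>\epsilon a_{n} \,\Big|\,
 \|X_{0}\|>\epsilon a_{n}\Big)=0.
\end{equation}

Let $M(t)=\bigvee_{t_{i} \leq t}j_{i}$ be the extremal process with exponent
measure $\nu$, where $(t_{i},j_{i})$ are the points of a Poisson process with
mean measure $\mathrm{Leb} \times \nu$. We say that \emph{the limit has full
support} if the law of $M(1)$ has support $\Rd$. This holds whenever the
support of $\nu$ contains the coordinate axes, for instance when $\nu$ has a
positive density.

\begin{lem}\label{l:wm1}
Under Conditions~\ref{c:mix} and~\ref{c:lim}, $M_{n}$ converges to $M$ in
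finite dimensional distributions and in the $WM_{1}$ topology.
\end{lem}

\begin{proof}
This is a standard blocking argument. For $s<t$ the vector
$a_{n}^{-1}\bigvee_{ns<i \leq nt}X_{i}$ converges in distribution to
$(t-s)^{1/\alpha}M(1)$, which has the law of $M(t-s)$. Since
$a_{\floor{\sqrt{n}}}/a_{n} \to 0$, deleting $\floor{\sqrt{n}}$ consecutive
terms changes it by $o_{\PP}(1)$. By strong mixing, maxima over disjoint
intervals are therefore asymptotically independent, and the finite dimensional
distributions converge. Skorohod's representation theorem gives versions that
converge almost surely at $T$ and at all rational times, hence in $WM_{1}$.
\end{proof}

\subsection{Fillings}

A \emph{chain} from $a$ to $b$ is a compact totally ordered set with least
element $a$ and greatest element $b$. The map $z \mapsto |z|$ embeds it in
$[|a|,|b|]$. The chain is connected exactly when this map is onto, and then we
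call it an \emph{arc}. We will often use that arcs are \emph{maximal}: a point
of $[[a,b]]$ comparable with every point of the arc belongs to it.

\begin{defn}\label{d:fill}
A \emph{filling} $F$ assigns to all $a \leq b$ in $\Rd$ a chain $F(a,b)$ from
$a$ to $b$ in such a way that
\begin{itemize}
\item[(F1)] if $c \in F(a,b)$, then $F(a,c)=F(a,b) \cap [[a,c]]$ and
$F(c,b)=F(a,b) \cap [[c,b]]$;
\item[(F2)] the set $\{(a,c,b) : c \in F(a,b)\}$ is closed.
\end{itemize}
The filling is \emph{connected} if all $F(a,b)$ are arcs.
\end{defn}

We identify $F$ with the set in (F2), which is a subset of
$$\Delta=\{(a,c,b) \in (\Rd)^{3} : a \leq c \leq b\}.$$
Property (F1) says that a part of a jump is filled in the same way as the whole
jump. It implies that every ordered triple of points of $F(a,b)$ belongs to
$F$. Any intersection of fillings is again a filling.

\subsection{The topology of a filling}

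The completed graph of $x \in \Du$ is the compact set
$$\Gamma_{F}(x)=\{(t,z) \in [0,T] \times \Rd : z \in F(x(t-),x(t))\}.$$
Let $\tau_{F}$ be the topology on $\Du$ generated by the $WM_{1}$--open sets
and the sets $\{x : \Gamma_{F}(x) \subseteq O\}$ with $O$ open. It suffices to
take finite unions of sets from a countable base for $O$, so $\tau_{F}$ is
second countable. By enumerating the jump times one sees that its Borel sets
are the usual ones. We have $x_{n} \to x$ in $\tau_{F}$ if and only if
$x_{n} \to x$ in $WM_{1}$ and all limit points of sequences
$(t_{n},z_{n}) \in \Gamma_{F}(x_{n})$ lie in $\Gamma_{F}(x)$. As usual,
$M_{n} \dto M$ in $\tau_{F}$ means that
$\liminf_{n}\PP(M_{n} \in G) \geq \PP(M \in G)$ for all $G \in \tau_{F}$.

If $F$ is connected we say that $\tau_{F}$ is of \emph{$M_{1}$ type}. In this
case it is induced by the familiar metric
$$ d_{F}(x_{1},x_{2})=\inf_{g_{1},g_{2}}\ \sup_{s \in [0,1]}\|g_{1}(s)-g_{2}(s)\|,$$
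where $g_{i}$ runs over the continuous nondecreasing maps of $[0,1]$ onto
$\Gamma_{F}(x_{i})$. Indeed, convergence in $d_{F}$ clearly implies convergence
in $\tau_{F}$. For the converse, parametrize each graph so that $t+|z|$ grows
linearly. A point of $\Gamma_{F}(x)$ is determined by $t+|z|$, so these
parametrizations converge uniformly. Straight segments give the standard
$M_{1}$ topology. For $F(a,b)=\{a,b\}$ and limits continuous at $T$, the next
lemma reduces to Skorohod's~\cite{Sk56} criterion for $J_{1}$ convergence.

\begin{lem}\label{l:three}
Let $x_{n} \to x$ in $WM_{1}$. Then $x_{n} \to x$ in $\tau_{F}$ if and only if
all limit points of $(x_{n}(s_{n}),x_{n}(t_{n}),x_{n}(u_{n}))$ lie in $F$
whenever $s_{n} \leq t_{n} \leq u_{n}$ and $u_{n}-s_{n} \to 0$.
\end{lem}

\begin{proof}
If $x_{n} \to x$ in $\tau_{F}$, every such limit point is an ordered triple of
points of some $F(x(t-),x(t))$, so it lies in $F$.

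Conversely, let $(t_{n},z_{n}) \in \Gamma_{F}(x_{n})$ converge to $(t,z)$ along
a subsequence. We may assume that $x_{n}(t_{n}-) \to a'$ and
$x_{n}(t_{n}) \to b'$, and then $z \in F(a',b')$ by (F2). Put $a=x(t-)$ and
$b=x(t)$. By $WM_{1}$ convergence there are
$s_{n} \leq t_{n}' \leq t_{n} \leq u_{n}$, all tending to $t$, with
$x_{n}(s_{n}) \to a$, $x_{n}(t_{n}') \to a'$ and $x_{n}(u_{n}) \to b$. The
assumption gives $a',b' \in F(a,b)$, and $z \in F(a,b)$ follows from (F1).
\end{proof}

For $(a,c,b) \in \Delta$ let $x_{n}$ jump from $a$ to $c$ at time $T/2-1/n$ and
from $c$ to $b$ at time $T/2$, and let $x$ jump from $a$ to $b$ at time $T/2$.
By Lemma~\ref{l:three},
\begin{equation}\label{e:twostep}
 x_{n} \to x \ \textrm{in} \ \tau_{F} \quad \Longleftrightarrow \quad (a,c,b) \in F.
\end{equation}
It follows from the lemma and (\ref{e:twostep}) that $\tau_{F}$ is finer than
$\tau_{F'}$ if and only if $F \subseteq F'$, and that every $\tau_{F}$ is
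strictly finer than $WM_{1}$.

\section{Classification of invariant connected fillings}\label{s:class}

We call a set of triples \emph{invariant} if for all $m \in \Rd$ and $r>0$ it
is mapped into itself when $z \mapsto m \vee rz$ is applied to all three
entries. In this section we find all invariant connected fillings. First we
reduce the problem to arcs that start at the origin.

\begin{defn}\label{d:rule}
A \emph{rule} on a finite index set $I$ assigns to each
$b \in \mathbb{R}_{+}^{I}$ an arc $\gamma(b)$ from $0$ to $b$ in such a way that
\begin{itemize}
\item[(G1)] the set $\{(c,b) : c \in \gamma(b)\}$ is closed;
\item[(G2)] if $c \in \gamma(b)$, then $\gamma(c)=\gamma(b) \cap [[0,c]]$;
\item[(G3)] $\gamma(rb)=r\gamma(b)$ for $r>0$;
\item[(G4)] for $J \subseteq I$, the projection of $\gamma(b)$ on
$\mathbb{R}_{+}^{J}$ depends only on $b_{J}=(b^{k})_{k \in J}$.
\end{itemize}
\end{defn}

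In the theory of rationing (G2), (G3) and (G4) are known as composition down,
homogeneity and consistency. The projections in (G4) form a rule $\gamma_{J}$
on $J$. We write $\gamma_{kl}(x,y)$ for the arc of the pair $\{k,l\}$ with
$b^{k}=x$ and $b^{l}=y$, and similarly for triples. Two incomparable vectors
are already incomparable in some two coordinates. Hence, by maximality of arcs,
\emph{a rule is determined by the rules $\gamma_{kl}$}.

\begin{lem}\label{l:rule}
The invariant connected fillings are exactly those of the form
$F(a,b)=a \vee \gamma(b)$, where $\gamma$ is a rule on $\{1,\ldots,d\}$.
\end{lem}

\begin{proof}
Let $F$ be invariant and connected. The arc $m \vee rF(a,b)$ is contained in
$F(m \vee ra,m \vee rb)$, hence equal to it. With $\gamma(b)=F(0,b)$ this gives
$F(a,b)=a \vee \gamma(b)$ and (G3), while (G1) and (G2) follow from (F2) and
(F1). Suppose $b_{J}=b'_{J}$. Let $m$ be equal to $0$ on $J$ and to $b \vee b'$
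off $J$. Then $m \vee \gamma(b)=F(m,m \vee b)=m \vee \gamma(b')$, which proves
(G4).

Conversely, let $\gamma$ be a rule and $F(a,b)=a \vee \gamma(b)$. These sets
are arcs, and (F2) follows from (G1). By (G4) with $J=\{k : b^{k}>m^{k}\}$,
$$ m \vee \gamma(m \vee b)=m \vee \gamma(b), \qquad m,b \in \Rd.$$
Together with (G3) this gives invariance. If $c=a \vee z$ with
$z \in \gamma(b)$, then $F(a,c)=a \vee \gamma(z)$ and
$F(c,b)=a \vee z \vee \gamma(b)$ are arcs contained in $F(a,b)$. So (F1) holds
by maximality.
\end{proof}

There are three ways to construct rules.

\smallskip
\noindent\emph{Power rules.} For $p \in [-\infty,\infty)$ and
$w \in (0,\infty)^{I}$ let
$\gamma^{p,w}(b)=\{z(\lambda) : 0 \leq \lambda \leq \infty\}$, where $z(0)=b$,
$z(\infty)=0$, $z^{k} \equiv 0$ if $b^{k}=0$, and otherwise
\begin{equation}\label{e:power}
 z^{k}(\lambda)=\left\{\begin{array}{ll}
 ((b^{k})^{p}-w^{k}\lambda)_{+}^{1/p}, & p>0,\\[0.2em]
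 b^{k}e^{-w^{k}\lambda}, & p=0,\\[0.2em]
 ((b^{k})^{p}+w^{k}\lambda)^{1/p}, & -\infty<p<0,\\[0.2em]
 b^{k} \wedge (w^{k}/\lambda), & p=-\infty.
 \end{array}\right.
\end{equation}
Since $z^{k}$ is a continuous function of $(b^{k},\lambda)$ alone, (G1) and
(G4) hold. Starting from a point of the curve, or rescaling, only changes the
parameter $\lambda$, which gives (G2) and (G3).

\smallskip
\noindent\emph{Planar rules.} Let $(\psi_{t})_{t \geq 0}$ be a jointly
continuous semiflow on $[0,1]$ such that $e^{-t}\psi_{t}(s) \leq s$ and
$e^{-t}(1-\psi_{t}(s)) \leq 1-s$. Then
$$\gamma(s,1-s)=\{0\} \cup \{e^{-t}(\psi_{t}(s),1-\psi_{t}(s)) : t \geq 0\},$$
extended by (G3), is a rule on two indices, for which (G4) is automatic. Every
rule on two indices has this form. Indeed, the displayed formula defines
$\psi$, (G1) gives its continuity, and (G2) and (G3) give the semiflow
property. This family is infinite-dimensional, as it contains the flows of
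$\dot{s}=h(s)$ for all Lipschitz functions $h$ with $|h(s)| \leq s(1-s)$.

\smallskip
\noindent\emph{Ordered sums.} Let $(I_{1},\ldots,I_{q})$ be an ordered
partition of $I$ and $\gamma^{(j)}$ a rule on $I_{j}$. Letting the groups rise
one after another we obtain the rule
$$\gamma(b)=\bigcup_{j=1}^{q}
 \{(b_{I_{1}},\ldots,b_{I_{j-1}},z,0,\ldots,0) : z \in \gamma^{(j)}(b_{I_{j}})\}.$$

\smallskip
We will show that there are no other rules. Write $k \prec l$ if
$(x,0) \in \gamma_{kl}(x,y)$ for all $x,y$, that is, if coordinate $k$ always
completes its rise before coordinate $l$ starts. A rule is \emph{irreducible}
if $k \prec l$ holds for no pair.

\begin{lem}\label{l:blocks}
Every rule is an ordered sum of irreducible rules.
\end{lem}

\begin{proof}
The relation $\prec$ is asymmetric, since $(1,0)$ and $(0,1)$ are incomparable.
Let $k \prec l$, and let $j$ be a third index for which $j \prec l$ fails. We
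claim that $k \prec j$. By maximality, some arc $\gamma_{jl}(y,z)$ contains a
point $(y',z')$ with $y'<y$ and $z'>0$. For any $x$ this point is the
projection of some $(x',y',z') \in \gamma_{kjl}(x,y,z)$. As $(x',z')$ is
comparable with $(x,0)$, we have $x'=x$. Thus
$(x,\rho y) \in \gamma_{kj}(x,y)$ with $\rho=y'/y<1$. This holds for all $x$,
and then by (G3) for all $x$ and $y$. By (G2),
$(x,\rho^{n}y) \in \gamma_{kj}(x,y)$ for all $n$, and (G1) proves the claim.

So $\prec$ is a strict weak order. In other words, there is an ordered
partition such that $k \prec l$ exactly when the group of $k$ precedes that of
$l$. The rules $\gamma_{I_{j}}$ are irreducible, and their ordered sum agrees
with $\gamma$ on every pair.
\end{proof}

In the next two lemmas $\gamma$ is an irreducible rule on at least three
indices. We follow its arcs downwards and record which coordinate moves first.
For $x,y>0$ and $s=\log(x/y)$ put
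$$ f_{kl}(s)=\left\{\begin{array}{rl}
 1, & \textrm{if} \ (x',y) \in \gamma_{kl}(x,y) \ \textrm{for some} \ x'<x,\\
 -1, & \textrm{if} \ (x,y') \in \gamma_{kl}(x,y) \ \textrm{for some} \ y'<y,\\
 0, & \textrm{otherwise}.
 \end{array}\right.$$
This is well defined by (G3), and $f_{lk}(-s)=-f_{kl}(s)$. We need three facts.

\begin{itemize}
\item[(a)] If $f_{kl}$ takes a nonzero value, it takes it on an interval. This
follows by applying (G2) along a horizontal or vertical piece of an arc.

\item[(b)] If $f_{kl}=1$ on $(s_{0},\log(x/y)]$, where
$-\infty \leq s_{0}<\log(x/y)$, then $(ye^{s_{0}},y) \in \gamma_{kl}(x,y)$.
Indeed, by (G2) the least $x'$ with $(x',y) \in \gamma_{kl}(x,y)$ satisfies
$x'=0$ or $f_{kl}(\log(x'/y)) \neq 1$. In particular, by irreducibility, a
constant $f_{kl}$ must be zero.

\item[(c)] Label any three indices $1,2,3$ and write $f_{1}=f_{12}$,
$f_{2}=f_{23}$, $f_{3}=f_{31}$. If $s_{1}+s_{2}+s_{3}=0$, then
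$f_{1}(s_{1}),f_{2}(s_{2}),f_{3}(s_{3})$ are the signs of three real numbers
with sum zero. Indeed, for $b$ with positive coordinates
$f_{kl}(\log(b^{k}/b^{l}))$ is the sign of $\sigma_{k}-\sigma_{l}$, where
$\sigma_{k}=\min\{|z| : z \in \gamma(b),\,z^{k}=b^{k}\}$.
\end{itemize}

If $f_{1} \equiv 0$, then (c) gives $f_{2}(s)=-f_{3}(t)$ for all $s$ and $t$.
So $f_{2}$ and $f_{3}$ are constant, hence zero. It follows that either all the
functions $f_{kl}$ vanish identically, or none of them is constant.

\begin{lem}\label{l:flat}
If no $f_{kl}$ is constant, then $\gamma=\gamma^{-\infty,w}$ for some $w$.
\end{lem}

\begin{proof}
Fix three indices as in (c). We first show that each $f_{j}$ is monotone. The
set
$$G_{j}=\{\delta \in \mathbb{R} : f_{j}(t+\delta) \geq f_{j}(t) \ \textrm{for all} \ t\}$$
is closed under addition. Let $i \neq j$ and suppose
$f_{i}(s+\delta)>f_{i}(s)$ for some $s$. Then $\delta \in G_{j}$. Otherwise
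$f_{j}(t)>f_{j}(t+\delta)$ for some $t$, so that
$$ f_{i}(s+\delta) \geq 0, \quad f_{j}(t) \geq 0 \qquad \textrm{and} \qquad
 f_{i}(s) \leq 0, \quad f_{j}(t+\delta) \leq 0.$$
By (c), the value of the third function at $-s-t-\delta$ is both nonpositive
and nonnegative. It is therefore zero, and (c) now forces all four displayed
values to be zero, a contradiction.

Hence every $\delta$ which is not a period of $f_{i}$ lies in
$G_{j} \cup (-G_{j})$. The function $f_{i}$ is constant on an interval by (a),
but it is not constant, so it has no small nonzero periods. Thus
$G_{j} \cup (-G_{j})$ contains a neighborhood of $0$, and by taking multiples
it is all of $\mathbb{R}$. Suppose $G_{j}$ contains arbitrarily small positive
numbers. By (a), $f_{j}$ is then equal to $1$ on a right half-line or to $-1$
on a left half-line. In either case a negative element of $G_{j}$ would make
$f_{j}$ constant. So $G_{j}=[0,\infty)$ and $f_{j}$ is nondecreasing. Otherwise
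$G_{j}$ contains negative numbers arbitrarily close to $0$, and in the same way
$f_{j}$ is nonincreasing.

If $f_{1}(s)=f_{1}(s')=0$, then $f_{3}(-s-t)=-f_{2}(t)=f_{3}(-s'-t)$ for all
$t$. A nonconstant monotone function is not periodic, so $s=s'$. Consequently
every $f_{kl}$ equals $1$ on one side of some point $\theta_{kl}$ and $-1$ on
the other. Suppose it equals $1$ on the left. By (b), $\gamma_{kl}(x,1)$ then
contains $(0,1)$ for $x<e^{\theta_{kl}}$ and $(x,0)$ for $x>e^{\theta_{kl}}$.
By (G1) it contains both points for $x=e^{\theta_{kl}}$, which is impossible.
Hence
$$f_{kl}(s)=\mathrm{sign}(s-\theta_{kl}), \qquad s \neq \theta_{kl}.$$
We have $\theta_{lk}=-\theta_{kl}$. Also
$\theta_{12}+\theta_{23}+\theta_{31}=0$, since otherwise the three signs in (c)
could be made equal and nonzero. So $\theta_{kl}=\log(w^{k}/w^{l})$ for some
positive vector $w$.

By (b), the arc $\gamma_{kl}(x,y)$ descends from $(x,y)$ horizontally or
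vertically until it meets the ray $\Lambda$ spanned by $(w^{k},w^{l})$. It
remains to show that it then stays on $\Lambda$. Suppose it later passes
through a point $(x',y') \notin \Lambda$, say with $x'/w^{k}>y'/w^{l}$. Let
$(x_{0},y_{0})$ be the lowest point of the arc that lies on $\Lambda$ and above
$(x',y')$. Then $y_{0}>y'$. Choose a point $(x'',y'')$ of the arc strictly
between these two, with $y''>y'$. It lies on the same side of $\Lambda$ as
$(x',y')$. By (b) and (G2) the arc continues from it horizontally to $\Lambda$,
and it arrives there above $(x',y')$. This contradicts the choice of
$(x_{0},y_{0})$. So $\gamma$ and $\gamma^{-\infty,w}$ agree on all pairs.
\end{proof}

In the remaining case we measure the movement of two coordinates by counting
small movements of a third. This is H\"older's method of standard sequences,
see Krantz et al.~\cite{KLST71}.

\begin{lem}\label{l:strict}
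If all $f_{kl}$ vanish identically, then $\gamma=\gamma^{p,w}$ for some
$p \in \mathbb{R}$ and some $w$.
\end{lem}

\begin{proof}
By the assumption and (G2), the arcs of $\gamma_{kl}$ are \emph{strict}: below
a point with two positive coordinates, both coordinates are strictly smaller.
In this proof an interval is a nondegenerate compact subinterval of
$(0,\infty)$. For a pair $(k,l)$ we say that $P=[x',x]$ is \emph{matched} with
$Q=[y',y]$ if $(x',y') \in \gamma_{kl}(x,y)$.

\emph{Step 1: counting.} Let $x \geq 0$ and $0<y' \leq y$. By strictness there
is exactly one number $S(x;y',y)$ with
$(S(x;y',y),y') \in \gamma_{kl}(x,y)$. By (G1) it depends continuously on its
arguments. It is nondecreasing in $x$. Indeed, two arcs that change their order
meet at some intermediate height, and by (G2) they coincide from there on. For
$Q=[y',y]$ write $S_{Q}^{kl}(x)=S(x;y',y)$. Then $S_{Q}^{kl}(x)<x$ for $x>0$,
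so the iterates of $S_{Q}^{kl}$ tend to $0$. For $P=[x',x]$ put
$$N^{kl}(P,Q)=\min\{j : (S_{Q}^{kl})^{j}(x) \leq x'\}.$$
Since $S_{Q}^{kl}$ is nondecreasing, $N^{kl}(P,Q)$ is nondecreasing in $P$, and
if $P$ is split into two adjacent intervals $P'$ and $P''$, then
\begin{equation}\label{e:add}
 N^{kl}(P,Q) \leq N^{kl}(P',Q)+N^{kl}(P'',Q) \leq N^{kl}(P,Q)+1.
\end{equation}
The iterates of $x$ cut $P$ into $N^{kl}(P,Q)$ pieces. The lowest piece is
matched with a subinterval of $Q$, and all other pieces are matched with $Q$.
We call this the \emph{$Q$--partition} of $P$. Finally let $Q_{n}=[1-1/n,1]$
for $n \geq 2$. By continuity of $S$, $N^{kl}(P,Q_{n}) \to \infty$ for every $P$.

\emph{Step 2: lengths.} Label any three indices $1,2,3$ and put
$L_{n}^{k}(P)=N^{k3}(P,Q_{n})$ for $k=1,2$. The point of $\gamma_{123}(x,y,1)$
with third coordinate $1-1/n$ shows that
$(S_{Q_{n}}^{13}(x),S_{Q_{n}}^{23}(y)) \in \gamma_{12}(x,y)$. By (G2) the same
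is true for all iterates. If $P=[x',x]$ is matched with $Q=[y',y]$ for the pair
$(1,2)$, then by strictness the iterates of $x$ reach $[0,x']$ at the same step
at which those of $y$ reach $[0,y']$. Hence $L_{n}^{1}(P)=L_{n}^{2}(Q)$ for
matched intervals. For arbitrary $P$ and $Q$ the partitions from Step 1 and
(\ref{e:add}) now give
$$ L_{n}^{1}(P) \leq N^{12}(P,Q)\,L_{n}^{2}(Q), \qquad
 L_{n}^{2}(Q) \leq N^{21}(Q,P)\,L_{n}^{1}(P).$$
So for each $P$ and $k=1,2$ the sequence $L_{n}^{k}(P)/L_{n}^{1}([1,2])$ is
bounded away from $0$ and $\infty$. Let $\ell_{k}(P)$ be its limit along a
fixed free ultrafilter. Then $\ell_{1}$ and $\ell_{2}$ are positive, they are
additive over adjacent intervals by (\ref{e:add}), and
\begin{equation}\label{e:match}
 \ell_{1}(P)=\ell_{2}(Q) \qquad \textrm{whenever $P$ is matched with $Q$.}
\end{equation}

\emph{Step 3: uniqueness and scaling.} For any pair $(\ell_{1},\ell_{2})$ with
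these three properties, the $Q_{n}$--partition of $P$ gives
$$(N^{12}(P,Q_{n})-1)\,\ell_{2}(Q_{n}) \leq \ell_{1}(P)
 \leq N^{12}(P,Q_{n})\,\ell_{2}(Q_{n}).$$
Thus $\ell_{1}(P)/\ell_{1}(P')=\lim_{n}N^{12}(P,Q_{n})/N^{12}(P',Q_{n})$ is
determined by the rule, and likewise for $\ell_{2}$. By (\ref{e:match}) the
pair is unique up to a common factor. By (G3) the pair
$(\ell_{1}(r\,\cdot\,),\ell_{2}(r\,\cdot\,))$ has the same three properties.
Hence $\ell_{k}(rP)=\chi(r)\ell_{k}(P)$ for $k=1,2$ and a positive
multiplicative function $\chi$.

Let $U_{k}$ be the strictly increasing function on $(0,\infty)$ with increments
$\ell_{k}$ and $U_{k}(1)=0$. Then
$$U_{k}(rx)=\chi(r)U_{k}(x)+U_{k}(r), \qquad r,x>0.$$
If $\chi \equiv 1$, then $U_{k}$ is a multiple of the logarithm. Otherwise,
interchanging $r$ and $x$ shows that $U_{k}$ is a nonzero multiple of $\chi-1$.
Then $\chi$ is monotone, and so it is a power function. In both cases
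$U_{k}'(x)=C_{k}x^{p-1}$, with $C_{k}>0$ and the same $p \in \mathbb{R}$ for
$k=1,2$.

\emph{Step 4: comparing the pairs.} By (\ref{e:match}), for every pair $(k,l)$
there are $p_{kl} \in \mathbb{R}$ and $\kappa_{kl}>0$ such that inside the open
quadrant the arcs of $\gamma_{kl}$ solve
$$\frac{dy}{dx}=\kappa_{kl}\Big(\frac{x}{y}\Big)^{p_{kl}-1}.$$
The chain rule at the top of $\gamma_{123}(x,y,z)$ yields
$$\kappa_{12}(x/y)^{p_{12}-1}\,\kappa_{23}(y/z)^{p_{23}-1}
 =\kappa_{13}(x/z)^{p_{13}-1}, \qquad x,y,z>0.$$
As this holds for any three indices, all $p_{kl}$ have a common value $p$, and
$\kappa_{kl}=w^{l}/w^{k}$ for some positive vector $w$. The curves
(\ref{e:power}) solve the same equations. Once an arc of $\gamma_{kl}$ reaches
an axis, it has to follow it to $0$. So $\gamma$ and $\gamma^{p,w}$ agree on
all pairs.
\end{proof}

The only rule on a single index is $\gamma(b)=[0,b]$, which is a power rule.
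Lemmas~\ref{l:rule}--\ref{l:strict} therefore give the following result.

\begin{thm}\label{t:class}
The invariant connected fillings are exactly those of the form
$F(a,b)=a \vee \gamma(b)$, where $\gamma$ is an ordered sum of power rules and
planar rules.
\end{thm}

\begin{rem}\label{r:trop}
For $d \geq 3$ the rules that commute with permutations of the coordinates form
the one-parameter family $\gamma^{p,\one}$, $p \in [-\infty,\infty)$. For $p=0$
we get
$$F(a,b)=\{a \vee rb : 0 \leq r \leq 1\},$$
which in logarithmic coordinates is the tropical segment from $a$ to $b$ (cf.
Develin and Sturmfels~\cite{DeSt04}). We call it the \emph{tropical filling}.
The filling by straight segments is not invariant for any $d \geq 2$. Taking
the maximum with $m=(1,0,\ldots,0)$ turns the collinear points
$0,\one,2\cdot\one$ into $m,\one,2\cdot\one$, which are not collinear.
\end{rem}

\section{Functional convergence of partial maxima processes}\label{s:conv}

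In this section $(X_{n})$ satisfies Conditions~\ref{c:mix} and~\ref{c:lim}. We
first describe the points that $M_{n}$ visits while it crosses a jump of $M$.
For a Borel set $U \subseteq \Delta$ let $H(U,T,\delta)$ be the set of paths
$x$ such that $(x(t_{1}),x(t_{2}),x(t_{3})) \in U$ for some
$0 \leq t_{1} \leq t_{2} \leq t_{3} \leq T$ with $t_{3}-t_{1} \leq \delta$. Put
$$\pi(U,T)=\lim_{\delta \to 0}\limsup_{n \to \infty}\PP(M_{n} \in H(U,T,\delta)).$$
The \emph{transition set} $R$ of $(X_{n})$ consists of those points of $\Delta$
for which every neighborhood $U$ satisfies $\pi(U,T)>0$ for some $T$. It is
closed. Since $\pi(\,\cdot\,,T)$ is finitely subadditive,
\begin{equation}\label{e:compact}
 \pi(K,T)=0 \qquad \textrm{for all $T$ and all compact} \ K \subseteq \Delta \setminus R.
\end{equation}

\begin{lem}\label{l:crit}
For a filling $F$, $M_{n} \dto M$ in $\tau_{F}$ if and only if $R \subseteq F$.
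\end{lem}

\begin{proof}
Suppose $M_{n} \dto M$ in $\tau_{F}$, and let $K \subseteq \Delta \setminus F$
be compact. Let $C_{\delta}$ be the set of $x \in \Du$ for which
$\Gamma_{F}(x)$ contains points $(t_{i},z_{i})$, $i=1,2,3$, with
$\max|t_{i}-t_{j}| \leq \delta$ and $(z_{1},z_{2},z_{3}) \in K$. This set is
$\tau_{F}$--closed and contains $H(K,T,\delta)$. If $x$ belonged to all
$C_{\delta}$, then by compactness $K$ would contain an ordered triple of points
of some $F(x(t-),x(t))$. This is impossible, so
$\pi(K,T) \leq \lim_{\delta \to 0}\PP(M \in C_{\delta})=0$. Hence
$R \subseteq F$.

Conversely, let $R \subseteq F$ and fix $T$. Let $\omega_{j}(x)$ be the
supremum of the distances from $(x(t_{1}),x(t_{2}),x(t_{3}))$ to $F$, truncated
at $1$, over $t_{1} \leq t_{2} \leq t_{3} \leq T$ with $t_{3}-t_{1} \leq 1/j$.
By (\ref{e:compact}) and the tightness of $M_{n}(T)$,
\begin{equation}\label{e:osc}
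 \lim_{j \to \infty}\limsup_{n \to \infty}\PP(\omega_{j}(M_{n})>\epsilon)=0,
 \qquad \epsilon>0.
\end{equation}
By Lemma~\ref{l:wm1} the pairs $(M_{n},(\omega_{j}(M_{n}))_{j})$ are tight in
$(\Du,WM_{1}) \times [0,1]^{\mathbb{N}}$. So every subsequence has a further
subsequence along which suitable versions converge almost surely to some
$(M,(W_{j})_{j})$. The $W_{j}$ are nonincreasing in $j$, and by (\ref{e:osc})
they tend to $0$ almost surely. By Lemma~\ref{l:three} these versions converge
almost surely in $\tau_{F}$. Fatou's lemma completes the proof.
\end{proof}

\begin{lem}\label{l:inv}
If the limit has full support, then $R$ is invariant.
\end{lem}

\begin{proof}
Let $v \in R$ and $r>0$, and let $U$ be a neighborhood of $rv$. Choose a
neighborhood $U'$ of $v$ with $r'U' \subseteq U$ for all $r'$ near $r$, and $T$
with $\pi(U',T)>0$. For $n'=\floor{nr^{-\alpha}}$ we have
$$M_{n'}(tn/n')=\frac{a_{n}}{a_{n'}}M_{n}(t), \qquad \frac{a_{n}}{a_{n'}} \to r,
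 \qquad \frac{n}{n'} \to r^{\alpha}.$$
Hence $\pi(U,2r^{\alpha}T) \geq \pi(U',T)>0$, and $rv \in R$.

Now let $m \in \Rd$ and let $U$ be a neighborhood of $m \vee v$. Choose open
neighborhoods $V$ of $m$ and $U'$ of $v$, and $\epsilon>0$, such that
$m' \vee g \vee v' \in U$ whenever $m' \in V$, $\|g\| \leq \epsilon$ and
$v' \in U'$. Choose $T$ with $\pi(U',T)>0$. Put $l_{n}=n+\floor{\sqrt{n}}$, and
let $M_{n}'$ be the process (\ref{e:Mn}) built from
$(X_{l_{n}+i})_{i \geq 1}$. Then
$$M_{n}(l_{n}/n+t)=M_{n}(1) \vee g_{n} \vee M_{n}'(t), \qquad
 g_{n}=\bigvee_{n<i \leq l_{n}}\frac{X_{i}}{a_{n}}=o_{\PP}(1).$$
By strong mixing the events $\{M_{n}(1) \in V\}$ and
$\{M_{n}' \in H(U',T,\delta)\}$ are asymptotically independent. Therefore
$\pi(U,T+2) \geq \PP(M(1) \in V)\,\pi(U',T)>0$, and $m \vee v \in R$.
\end{proof}

The next lemma gives a convenient sufficient condition for convergence. A
\emph{window} is a set of consecutive integers in $[1,nT]$ of diameter at most
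$n\delta$. Given a rule $\gamma$ and $\epsilon>0$, we call a window \emph{good}
if there is $b \in \Rd$ such that $X_{i}/a_{n}$ is within $\epsilon$ of
$\gamma(b)$ for all $i$ in the window.

\begin{lem}\label{l:window}
Let $\gamma$ be a rule and $F(a,b)=a \vee \gamma(b)$. If for all $\epsilon,T>0$
$$\lim_{\delta \to 0}\liminf_{n \to \infty}\PP(\textrm{all windows are good})=1,$$
then $M_{n} \dto M$ in $\tau_{F}$.
\end{lem}

\begin{proof}
Suppose all windows are good, and let $t_{1} \leq t_{2} \leq t_{3} \leq T$ with
$t_{3}-t_{1} \leq \delta$. We have
$M_{n}(t_{j})=m \vee \bigvee_{nt_{1}<i \leq nt_{j}}X_{i}/a_{n}$ with
$m=M_{n}(t_{1})$. Replace each $X_{i}/a_{n}$ here by a point of $\gamma(b)$
within distance $\epsilon$. Since a chain is closed under maxima, we find
$z_{1} \leq z_{2} \leq z_{3}$ in $\gamma(b)$ with
$\|M_{n}(t_{j})-m \vee z_{j}\| \leq \epsilon$. The triple $(m \vee z_{j})_{j}$
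lies in $F$ by invariance. Hence $\pi(U,T)=0$ for every $U$ at a positive
distance from $F$. So $R \subseteq F$ and Lemma~\ref{l:crit} applies.
\end{proof}

We call a filling $F$, and its topology, \emph{optimal} for $(X_{n})$ if
$M_{n} \dto M$ in $\tau_{F}$, and $\tau_{F}$ is finer than every other
$\tau_{F'}$ in which this convergence holds. Here $F'$ runs over all fillings,
connected or not.

\begin{thm}\label{t:finest}
Suppose that Conditions~\ref{c:mix} and~\ref{c:lim} hold and that
$M_{n} \dto M$ in the topology of some filling. Then $(X_{n})$ has an optimal
filling. If the limit has full support, the optimal filling is invariant.
\end{thm}

\begin{proof}
By Lemma~\ref{l:crit} the intersection $F$ of all fillings that contain $R$ is
optimal. Suppose the limit has full support. Fix $\phi(z)=m \vee rz$ and put
$$F'(a,b)=\{z \in F(a,b) : \phi(z) \in F(\phi(a),\phi(b))\}.$$
These are chains from $a$ to $b$, and (F2) holds because $\phi$ is continuous.
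Let $c \in F'(a,b)$ and $z \in [[a,c]]$. Then
$\phi(z) \in [[\phi(a),\phi(c)]]$. Applying (F1) for $F$ to $(a,c,b)$ and to
its image under $\phi$, we see that $z \in F'(a,c)$ if and only if
$z \in F'(a,b)$. The same argument works on $[[c,b]]$, so $F'$ is a filling. It
contains $R$ by Lemma~\ref{l:inv}. Hence $F'=F$, and $F$ is invariant.
\end{proof}

We can now state the main result.

\begin{thm}\label{t:main}
Let $d \geq 2$ and $\alpha>0$. For a connected filling $F$ the following
statements are equivalent.
\begin{itemize}
\item[(i)] $F$ is optimal for some sequence that satisfies
Conditions~\ref{c:mix} and~\ref{c:lim} and whose limit has full support.
\item[(ii)] Statement (i) holds with a $1$--dependent, jointly regularly
varying sequence.
\item[(iii)] The maps $x \mapsto m \vee rx$, $m \in \Rd$, $r>0$, are continuous
on $(\Du,\tau_{F})$.
\item[(iv)] $F(a,b)=a \vee \gamma(b)$, where $\gamma$ is an ordered sum of
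power rules and planar rules.
\end{itemize}
In particular, the standard $M_{1}$ topology is optimal for no sequence as in (i).
\end{thm}

\begin{proof}
If $F$ is invariant, then (iii) follows from Lemma~\ref{l:three}. Conversely,
(iii) and (\ref{e:twostep}) imply invariance. So (iii) and (iv) are equivalent
by Theorem~\ref{t:class}. Clearly (ii) implies (i), and (i) implies (iv) by
Theorems~\ref{t:finest} and~\ref{t:class}. The last assertion follows from
Remark~\ref{r:trop}. It remains to show that (iv) implies (ii).

Let $Z_{i},\Theta_{i},V_{i}$, $i \in \mathbb{Z}$, be independent, with
$\PP(Z_{i}>x)=x^{-\alpha}$ for $x \geq 1$, $\Theta_{i}$ uniform on
$\{z \in \Rd : |z|=1\}$ and $V_{i}$ uniform on $[0,1]$. Let $h(\theta,v)$ be
the point $z \in \gamma(\theta)$ with $|z|=v$. By (G1) the function $h$ is
continuous. Define
$$B_{i}=Z_{i}\Theta_{i}, \qquad C_{i}=Z_{i}\,h(\Theta_{i},V_{i}) \in \gamma(B_{i}),
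 \qquad X_{i}=C_{i} \vee B_{i-1},$$
and $a_{n}=n^{1/\alpha}$. The sequence $(X_{i})$ is stationary and
$1$--dependent. It is jointly regularly varying, because its finite sections
are continuous homogeneous functions of the i.i.d.~regularly varying vectors
$(C_{i},B_{i})$, and $X_{i} \geq B_{i-1}$. Since
$\bigvee_{i=1}^{n}X_{i}=C_{n} \vee \bigvee_{i=0}^{n-1}B_{i}$,
Condition~\ref{c:lim} holds with $\nu$ equal to the limit measure of $B_{0}$.
This measure has a positive density, so the limit has full support.

The probability that $Z_{i}$ and $Z_{j}$ both exceed $\epsilon a_{n}$ for some
$0 \leq i<j \leq nT$ with $j-i \leq n\delta+1$ is at most
\begin{equation}\label{e:pairs}
 (nT+1)(n\delta+1)\,\PP(Z_{0}>\epsilon a_{n})^{2} \to T\delta\epsilon^{-2\alpha}.
\end{equation}
Outside this event, for each window there is one index $j$ such that every
$X_{i}/a_{n}$ in the window is within $\epsilon$ of $0$, $C_{j}/a_{n}$ or
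$B_{j}/a_{n}$. These points lie on $\gamma(B_{j}/a_{n})$. By
Lemma~\ref{l:window}, $M_{n} \dto M$ in $\tau_{F}$.

To prove optimality we show that $F \subseteq R$. Let $b \neq 0$,
$c \in \gamma(b)$ and $\epsilon<\|b\|/2$. By (G3) and the continuity of $h$,
the probability that $(C_{j},B_{j})/a_{n}$ is within $\epsilon$ of $(c,b)$
equals $q/n$ for large $n$, where $q>0$. Consider the event that this happens
for some $1 \leq j<n$, while $Z_{i} \leq \epsilon a_{n}$ for all other
$0 \leq i \leq n$. Its probability tends to $q\exp(-\epsilon^{-\alpha})>0$. On
this event the values of $M_{n}$ at $(j-1)/n$, $j/n$ and $(j+1)/n$ are within
$\epsilon$ of $0$, $c$ and $b$. Hence $(0,c,b) \in R$, and since $R$ is closed
this is also true for $b=0$. By Lemma~\ref{l:inv}, $(a,a \vee c,b) \in R$ for
all $a \leq b$. Thus $F \subseteq R$, and $F$ is optimal by Lemma~\ref{l:crit}.
\end{proof}

An optimal filling need not be connected, as i.i.d.~sequences show, and we do
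not classify the disconnected ones. The next theorem describes a class of
sequences for which the list in Theorem~\ref{t:main} exhausts all possibilities.

\begin{thm}\label{t:rigid}
Suppose that Conditions~\ref{c:mix} and~\ref{c:lim} hold, that $\nu$ has
support $\Rd \setminus \{0\}$, and that
\begin{equation}\label{e:small}
 \max_{1 \leq i \leq n}|M_{n}(i/n)-M_{n}((i-1)/n)| \to 0 \qquad \textrm{in probability}.
\end{equation}
Then there is at most one filling $F$ such that $M_{n} \dto M$ in $\tau_{F}$.
If it exists, it is connected and has the form given in
Theorem~\ref{t:main}\,(iv).
\end{thm}

\begin{proof}
Fix $b \neq 0$ and $s \in [0,|b|]$, and consider the compact sets
$$K_{\epsilon}=\{(a',c',b') \in \Delta : |a'| \leq \epsilon, \
 \big||c'|-s\big| \leq \epsilon, \ |b'-b| \leq \epsilon\}.$$
Since $b$ is in the support of $\nu$, with some probability $q>0$ there is
$t \in (0,1)$ with $|M(t-)|<\epsilon$ and $|M(t)-b|<\epsilon$. So for all large
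$L$, with probability greater than $q/2$ there is $0 \leq j<L$ with
$$|M(j/L)|<\epsilon \qquad \textrm{and} \qquad |M((j+1)/L)-b|<\epsilon.$$
By Lemma~\ref{l:wm1} the same holds for $M_{n}$ when $n$ is large. If moreover
all steps in (\ref{e:small}) are at most $\epsilon$, then $|M_{n}|$ comes
within $\epsilon$ of $s$ on $[j/L,(j+1)/L]$. Hence
$\pi(K_{\epsilon},1) \geq q/2$, and by (\ref{e:compact}) the set $K_{\epsilon}$
meets $R$. Letting $\epsilon \to 0$ we find $c$ with $|c|=s$ and
$(0,c,b) \in R$.

Now suppose $M_{n} \dto M$ in $\tau_{F}$, so that $R \subseteq F$. Write
$R(a,b)=\{c : (a,c,b) \in R\}$. We have shown that the subset $R(0,b)$ of the
chain $F(0,b)$ is an arc from $0$ to $b$. As $R$ is closed, this is also true
for $b=0$. By Lemma~\ref{l:inv},
$$a \vee R(0,b) \subseteq R(a,b) \subseteq F(a,b), \qquad a \leq b.$$
The set on the left is an arc from $a$ to $b$, so by maximality the three sets
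are equal. Thus $F=R$, this filling is connected and invariant, and
Theorem~\ref{t:class} applies.
\end{proof}

\begin{rem}\label{r:funct}
Convergence in these topologies has consequences that do not follow from
$WM_{1}$ convergence. Let $F$ be connected, and let
$g \colon \Rd \to \mathbb{R}$ be continuous and monotone along each arc
$F(a,b)$, in a direction that may depend on the arc. Applying $g$ to a
parametrization of $\Gamma_{F}(x)$ gives a parametric representation of
$g \circ x$ in the usual sense. So $M_{n} \dto M$ in $\tau_{F}$ implies
$g(M_{n}) \dto g(M)$ in the $M_{1}$ topology. For $\gamma^{p,w}$ with $p>0$ one
can take $g(z)=(z^{k})^{p}/w^{k}-(z^{l})^{p}/w^{l}$, since along an arc this
function changes only on the single stretch where exactly one of the two
coordinates moves.
\end{rem}

\section{Examples}\label{s:ex}

\begin{ex} (Lagged observations).
Let $(Z_{n})$ be i.i.d.~unit Fr\'echet variables, $a_{n}=n$ and
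$$X_{n}=(Z_{n},Z_{n-1},\ldots,Z_{n-d+1}).$$
Conditions~\ref{c:mix} and~\ref{c:lim} hold, with $\nu$ concentrated on the
diagonal. This is the sequence used in~\cite{Kr17} to rule out the standard
$M_{1}$ topology. Let $\gamma$ be the ordered sum of the rules on
$\{1\},\ldots,\{d\}$. The corresponding filling $F$ follows the edges of the
box, raising first coordinate $1$, then coordinate $2$, and so on. We claim
that $M_{n} \dto M$ in $\tau_{F}$.

Put $\widetilde{X}_{n}^{k}=Z_{n-k+1} \vee \cdots \vee Z_{n-d+1}$. The partial
maxima processes of $(X_{n})$ and $(\widetilde{X}_{n})$ differ uniformly by at
most $(Z_{0} \vee \cdots \vee Z_{2-d})/n$, so the two sequences have the same
limit and the same transition set. Suppose that at most one of the variables
$Z_{j}$ involved in a window exceeds $\epsilon n$. Then each
$\widetilde{X}_{i}/n$ in the window is within $\epsilon$ of $0$ or of a point
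$(Z_{j}/n)(1,\ldots,1,0,\ldots,0)$, and these points lie on
$\gamma(Z_{j}\one/n)$. The claim follows from a bound as in (\ref{e:pairs}) and
Lemmas~\ref{l:window} and~\ref{l:crit}.
\end{ex}

\begin{ex} (Stochastic recurrence equation with a scalar multiplier).
Let $(X_{n})$ be the stationary solution of
$$X_{n}=A_{n}X_{n-1}+B_{n},$$
where $(A_{n})$ and $(B_{n})$ are independent i.i.d.~sequences with strictly
positive densities on $(0,\infty)$ and $(0,\infty)^{d}$. Assume
$\E A_{1}^{\alpha}=1$ and $\E A_{1}^{\beta}+\E\|B_{1}\|^{\beta}<\infty$ for
some $\beta>\alpha>0$. We show that $M_{n} \dto M$ in the topology of the
tropical filling.

The chain has a positive transition density, so it is strongly mixing (cf.
Bradley~\cite{Br05}). By Buraczewski et al.~\cite{BDGHU09}, $X_{0}$ is
regularly varying and $x^{\alpha}\PP(\|X_{0}\|>x)$ has a positive finite limit.
So we take $a_{n}$ proportional to $n^{1/\alpha}$. Write
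$$X_{i+j}=\Pi_{i,j}X_{i}+Y_{i,j}, \qquad \Pi_{i,j}=A_{i+1} \cdots A_{i+j}.$$
Here $(\Pi_{i,j},Y_{i,j})$ is independent of $X_{i}$,
$0 \leq Y_{i,j} \leq X_{i+j}$ and $\E\|Y_{i,j}\|^{\beta}<\infty$. Together with
Breiman's lemma this gives joint regular variation. Call $i$ large if
$\|X_{i}\|>\epsilon a_{n}$, and note that $\rho=\E A_{1}^{\alpha/2}<1$. If $j$
is large, then $\|Y_{0,j}\|$ or $\Pi_{0,j}\|X_{0}\|$ exceeds
$\epsilon a_{n}/2$. By Markov's inequality and Karamata's theorem,
\begin{align*}
 \PP(0 \ \textrm{and} \ j \ \textrm{are large})
 &\leq \PP(\|X_{0}\|>\epsilon a_{n}/2)^{2}
 +\rho^{j}\,\frac{\E(\|X_{0}\|^{\alpha/2}1_{\{\|X_{0}\|>\epsilon a_{n}\}})}
 {(\epsilon a_{n}/2)^{\alpha/2}}\\
 &\leq C(n^{-2}+\rho^{j}n^{-1}),
\end{align*}
with $C$ not depending on $n$ and $j$. This implies (\ref{e:ac}), and hence
Condition~\ref{c:lim}.

The bound also shows that, outside an event of probability
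$O(\delta+\rho^{L})$, any two large indices in a window are at most $L$ apart.
For fixed $L$ we have $\max_{i \leq nT,\,j \leq L}\|Y_{i,j}\|/a_{n} \to 0$ in
probability. So, outside an event of probability $O(\delta+\rho^{L})+o(1)$, all
$X_{i}/a_{n}$ in a window are within $\epsilon$ of a single ray, namely the one
through the first large observation if there is any. The arcs of
$\gamma^{0,\one}$ are segments of rays. Since $L$ is arbitrary,
Lemma~\ref{l:window} applies.
\end{ex}

\begin{ex} (Parallel tasks).
Jobs are processed one after another, and each consists of $d$ tasks that run
in parallel. The vectors $B_{j} \in \mathbb{N}^{d}$ of task durations are
i.i.d.~and regularly varying with index $\alpha>1$. Assume that their limit
measure $\mu$ has support $\Rd \setminus \{0\}$ and that $\PP(\|B_{1}\|=1)>0$.
Job $j$ lasts $\|B_{j}\|$ time units. Let $X_{n}$ record the work done so far
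on the tasks of the current job. In the $i$th time unit of job $j$ it equals
$$B_{j} \wedge i\one \qquad \textrm{or} \qquad (B_{j}-(\|B_{j}\|-i)\one)_{+},$$
according to whether the tasks start together or are timed to finish together.

The pair $(B_{j},i)$ is an irreducible, aperiodic and positive recurrent Markov
chain. We take its stationary version, which satisfies Condition~\ref{c:mix}.
Let $n\PP(\|B_{1}\|>a_{n}) \to 1$. The maximum over job $j$ is $B_{j}$, the job
in progress at time $1$ is negligible, and the number of jobs completed by time
$n$ is asymptotic to $n/\E\|B_{1}\|$. So Condition~\ref{c:lim} holds with
$\nu=\mu/\E\|B_{1}\|$.

During job $j$ the process stays on $\gamma^{-\infty,\one}(B_{j})$ in the first
case and on $\gamma^{1,\one}(B_{j})$ in the second. A window meets at most
$n\delta+1$ consecutive jobs. A bound as in (\ref{e:pairs}) and
Lemma~\ref{l:window} give $M_{n} \dto M$ in the topology with $p=-\infty$ and
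$p=1$, respectively. Since $X_{n+1} \leq X_{n}+\one$, relation (\ref{e:small})
holds, and by Theorem~\ref{t:rigid} convergence fails for every other filling.
The two schedules thus have the same limit process but require different
topologies. For the second one, Remark~\ref{r:funct} shows that
$M_{n}^{1}-M_{n}^{2} \dto M^{1}-M^{2}$ in the $M_{1}$ topology, although
$M_{n}$ does not converge in the standard $M_{1}$ topology.
\end{ex}

\begin{ex} (Multivariate squared GARCH process).
Consider a stationary causal squared GARCH process with constant conditional
correlations,
$$X_{n}^{k}=H_{n}^{k}\xi_{n}^{k}, \qquad
 H_{n}=C+\sum_{i=1}^{p}A_{i}X_{n-i}+\sum_{j=1}^{q}B_{j}H_{n-j},$$
where $C$ is a positive vector, $A_{i}$ and $B_{j}$ are nonnegative matrices,
and the squared innovations $\xi_{n}$ are i.i.d.~with a strictly positive
density on $(0,\infty)^{d}$. Assume that Conditions~\ref{c:mix} and~\ref{c:lim}
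hold (see Example 5.3 in~\cite{Kr17} for sufficient assumptions), and that all
entries of $A_{1}$ are positive. We show that $R=\Delta$. A nondegenerate box
is not a chain, so by Lemma~\ref{l:crit} the convergence $M_{n} \dto M$ then
fails in $\tau_{F}$ for every filling $F$. In this sense the whole boxes of the
weak $M_{1}$ topology are needed for this process.

Take $z_{1} \leq z_{2} \leq z_{3}$ in $(0,\infty)^{d}$ and
$\epsilon<\|z_{1}\|/2$. Let $\zeta$ be the first $i \geq 1$ with
$\|X_{i}\|>\epsilon a_{n}/2$, and define the events
$$G_{0}=\{\zeta \leq n,\ \|X_{\zeta}\| \leq \epsilon a_{n}\}, \qquad
 G_{j}=G_{j-1} \cap \{\|X_{\zeta+j}/a_{n}-z_{j}\|<\epsilon\}, \quad j=1,2,3.$$
We prove by induction that $\liminf_{n}\PP(G_{j})>0$. For $j=0$ this holds
because $G_{0}$ contains the event $\{\epsilon/2<\|M_{n}(1)\|<\epsilon\}$ and
$\|M(1)\|$ has a Fr\'echet distribution.

Let $j \geq 1$. On $G_{j-1}$ we have $\|X_{\zeta+j-1}\| \geq \epsilon a_{n}/2$.
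As the entries of $A_{1}$ are positive, $H_{\zeta+j}/a_{n} \geq \kappa\one$ on
this event, for a constant $\kappa>0$. On $\{\zeta \leq n\}$ the vector
$\xi_{\zeta+j}$ has the law of $\xi_{1}$ and is independent of the past up to
time $\zeta+j-1$, which determines $G_{j-1}$ and $H_{\zeta+j}$. For $n \geq 3$,
$$\PP(\zeta \leq n,\ H_{\zeta+j}^{k}>Ka_{n}) \leq
 \PP(M_{n}^{k}(2)>\sqrt{K})+\PP(\xi_{1}^{k}<1/\sqrt{K}).$$
So for a large fixed $K$ the probability of
$G_{j-1} \cap \{H_{\zeta+j}/a_{n} \in [\kappa,K]^{d}\}$ has a positive lower
limit. The function
$h \mapsto \PP(\max_{k}|h^{k}\xi_{1}^{k}-z_{j}^{k}|<\epsilon)$ is positive and
lower semicontinuous on $[\kappa,K]^{d}$, hence bounded away from zero.
Conditioning on the past completes the induction.

On $G_{3}$ we have $\|M_{n}((\zeta+j)/n)-z_{j}\| \leq \epsilon$ for $j=1,2,3$.
Hence $(z_{1},z_{2},z_{3}) \in R$, and since $R$ is closed, $R=\Delta$.
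\end{ex}

\begin{thebibliography}{99}

\bibitem{BPS18}
Basrak, B., Planini\'c, H. and Soulier, P., An invariance principle for sums
and record times of regularly varying stationary sequences,
{\em Probab. Theory Related Fields} {\bf 172} (2018), 869--914.

\bibitem{BaTa16}
Basrak, B. and Tafro, A., A complete convergence theorem for stationary
regularly varying multivariate time series, {\em Extremes} {\bf 19} (2016),
549--560.

\bibitem{Br05}
Bradley, R. C., Basic properties of strong mixing conditions. A survey and some
open questions, {\em Probab. Surv.} {\bf 2} (2005), 107--144.

\bibitem{BDGHU09}
Buraczewski, D., Damek, E., Guivarc'h, Y., Hulanicki, A. and Urban, R.,
Tail-homogeneity of stationary measures for some multidimensional stochastic
recursions, {\em Probab. Theory Related Fields} {\bf 145} (2009), 385--420.

\bibitem{ChMT17}
Chambers, C. P. and Moreno-Ternero, J. D., Taxation and poverty,
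{\em Soc. Choice Welf.} {\bf 48} (2017), 153--175.

\bibitem{ChFr19}
Chevyrev, I. and Friz, P. K., Canonical RDEs and general semimartingales as
rough paths, {\em Ann. Probab.} {\bf 47} (2019), 420--463.

\bibitem{CKM}
Chevyrev, I., Korepanov, A. and Melbourne, I., Superdiffusive limits beyond the
Marcus regime for deterministic fast-slow systems, arXiv:2312.15734.

\bibitem{DeSt04}
Develin, M. and Sturmfels, B., Tropical convexity, {\em Doc. Math.} {\bf 9}
(2004), 1--27.

\bibitem{FrSw23}
Freeman, N. and Swart, J. M., Skorohod's topologies on path space,
arXiv:2301.05637.

\bibitem{FFMT}
Freitas, A. C. M., Freitas, J. M., Melbourne, I. and Todd, M., Convergence to
decorated L\'evy processes in non-Skorohod topologies for dynamical systems,
arXiv:2310.00978.

\bibitem{KLST71}
Krantz, D. H., Luce, R. D., Suppes, P. and Tversky, A.,
\emph{Foundations of Measurement, Vol. I,} Academic Press, New York, 1971.

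\bibitem{Kr14}
Krizmani\'c, D., Weak convergence of partial maxima processes in the $M_{1}$
topology, {\em Extremes} {\bf 17} (2014), 447--465.

\bibitem{Kr17}
Krizmani\'c, D., Weak convergence of multivariate partial maxima processes,
{\em J. Multivariate Anal.} {\bf 155} (2017), 1--11; arXiv:1607.03788.

\bibitem{Kr22}
Krizmani\'c, D., Skorokhod $M_{1}$ convergence of maxima of multivariate linear
processes with heavy-tailed innovations and random coefficients,
arXiv:2208.04054.

\bibitem{La64}
Lamperti, J., On extreme order statistics, {\em Ann. Math. Statist.} {\bf 35}
(1964), 1726--1737.

\bibitem{Mo00}
Moulin, H., Priority rules and other asymmetric rationing methods,
{\em Econometrica} {\bf 68} (2000), 643--684.

\bibitem{Na02}
Naumova, N. I., Nonsymmetric equal sacrifice solutions for claim problem,
{\em Math. Social Sci.} {\bf 43} (2002), 1--18.

\bibitem{Re07}
Resnick, S. I., \emph{Heavy-Tail Phenomena: Probabilistic and Statistical
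Modeling,} Springer, New York, 2007.

\bibitem{Sk56}
Skorohod, A. V., Limit theorems for stochastic processes,
{\em Theory Probab. Appl.} {\bf 1} (1956), 261--290.

\bibitem{St20}
Stovall, J. E., Equal sacrifice taxation, {\em Games Econom. Behav.} {\bf 121}
(2020), 55--75.

\bibitem{Wh02}
Whitt, W., \emph{Stochastic-Process Limits,} Springer, New York, 2002.

\bibitem{Yo88}
Young, H. P., Distributive justice in taxation, {\em J. Econom. Theory}
{\bf 44} (1988), 321--335.

\end{thebibliography}
\end{document}
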